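# Sparse parameter identification for stochastic systems with collinearity and arbitrarily slow information growth

Claude

*Autonomous unpublished manuscript*

***Abstract*— General guarantees for identifying the zero coefficients of a stochastic system under feedback require the smallest eigenvalue of the information matrix to dominate the logarithm of the largest one. This paper shows that the largest eigenvalue can be replaced by the variance inflation factor, which measures collinearity alone. A two-stage algorithm with no penalty parameters is proved to converge almost surely and to find the exact zero set in finitely many steps, for every parameter and under martingale difference noise. When the variance inflation factor is bounded, the smallest eigenvalue may diverge arbitrarily slowly. No penalized least-squares estimator whose penalty is computed from the regressors and the least-squares statistics has this property. A second algorithm allows collinearity that is removed by an unknown deterministic change of coordinates, and we prove that no single estimator has both guarantees. Under exact collinearity, the estimates converge to a sparsest element of the identifiable class and recover its support in finitely many steps.**

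***Index Terms*— Stochastic system, sparse identification, strong consistency, excitation condition, collinearity.**

## I. Introduction

Sparse identification asks which coefficients of a model vanish and what values the others take. In a feedback system the regressors depend on past noise. They may also be nearly collinear and may carry very different amounts of energy. The basic question is how much excitation is needed. Let $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ be the extreme eigenvalues of the information matrix after $n$ observations. Conditions (1) and (2) below are understood to include $\lambda_{\min}(n)\to\infty$.

Guo, Wang, Zhao and Zhang [1] combine a weighted $L_1$ penalty with a quadratic penalty, building on Zhao, Yin and Bai [2]. Their main result [1, Theorems 1 and 2] gives almost sure convergence and finite-step recovery of the zero set. It assumes five rate conditions on the penalties, together with

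$$\frac{\lambda_{\max}(n)}{\lambda_{\min}(n)}\sqrt{\frac{\log\lambda_{\max}(n)}{\lambda_{\min}(n)}}\to0. \tag{1}$$

For least squares (LS), Lai and Wei [3] proved strong consistency under the weaker condition

$$\frac{\log\lambda_{\max}(n)}{\lambda_{\min}(n)}\to0, \tag{2}$$

and showed that LS can fail when this ratio has a positive limit. Pötscher [4] studied regressor selection in stochastic regression by information criteria. Wang and Zhu [5] obtained finite-step recovery under (2) by thresholding LS. To our knowledge, (2) is the weakest general condition in the literature on this problem.

Results that go past (2) use further structure. With Gaussian noise, Sternby's Bayesian argument [6] needs only $\lambda_{\min}(n)\to\infty$, but it excludes a Lebesgue null set of parameters, and the sparse vectors form such a set. Wei [7] proved consistency of LS for regressors that become weakly correlated after a reparametrization. His paper is the closest to ours in spirit, and Theorem 4 below shows that any such result for LS must keep an additional restriction. Liu [8] proved consistency for the LS self-tuning regulator, where (2) can fail. Lin et al. [9] obtained improved bounds for a block of coefficients when the remaining regressors are i.i.d.

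This paper keeps the noise and measurability assumptions of [1] and makes four contributions.

- We prove parameter convergence and finite-step zero recovery under a directional condition strictly weaker than (2). It holds whenever
$$\limsup_{n\to\infty}\frac{\lambda_{\min}(n)}{1+\log V_n}=\infty, \tag{3}$$
where $V_n$ is the largest variance inflation factor. For bounded $V_n$, this is just $\lambda_{\min}(n)\to\infty$. Even with no excitation, the estimate converges and its zero set stops changing.
- A second algorithm needs only $\lambda_{\min}(n)\to\infty$ when the variance inflation factors are bounded in some *unknown* deterministic basis.
- We prove two impossibility results. The first guarantee cannot be reached by redesigning the penalties or thresholds of [1], [2], [5]. The two guarantees cannot be combined in any one estimator.
- Under exact collinearity, we obtain convergence to a sparsest representative and recovery of its exact support. The null space may be random, and linear information growth is not needed.

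Section II states the assumptions and the algorithm. Sections III and IV treat non-exact and exact collinearity. Section V gives two examples, and Section VI concludes. The impossibility proofs are in the Appendix.

**Notation:** The Euclidean norm is $\|\cdot\|$, and $e_1,\dots,e_p$ is the standard basis. Entries are written $x(j)$ and $G(i,j)$. For $S\subseteq\{1,\dots,p\}$, $\mathbb R^S$ is the subspace of vectors with support contained in $S$. We put $\ell(t)=1+\log t$ for $t\ge1$. Constants in almost sure bounds may depend on the sample path.

## II. Problem formulation and algorithm design

### A. Problem formulation

The system is

$$y_{k+1}=\theta^\top\varphi_k+w_{k+1},\qquad k\ge1, \tag{4}$$

with unknown $\theta\in\mathbb R^p$ and zero set $A^*=\{j:\theta(j)=0\}$. An estimator has *parameter convergence* if it tends to $\theta$. It has *set convergence* if its zero set equals $A^*$ for all large $n$. For $n\ge0$ define

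$$G_n=\sum_{k=1}^n\varphi_k\varphi_k^\top,\qquad H_n=I+G_n,\qquad h_n=\sum_{k=1}^n\varphi_ky_{k+1}.$$

Thus $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ are the extreme eigenvalues of $G_n$. Write $\langle u,v\rangle_n=u^\top H_nv$, with norm $\|\cdot\|_n$. For $d\ne0$, let

$$g_n(d)=\max\{H_n(j,j):d(j)\ne0\}.$$

**Assumptions.** Let $\{\mathcal F_k\}$ be a filtration.

**(A1)** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, and $\sup_kE[|w_{k+1}|^{2+\delta}\mid\mathcal F_k]<\infty$ a.s. for some $\delta>0$.

**(A2)** Each $\varphi_k$ is $\mathcal F_k$-measurable.

**(A3)** Every $d\ne0$ satisfies

$$\limsup_{n\to\infty}\frac{d^\top G_nd}{\ell(g_n(d))}=\infty. \tag{5}$$

*Remark 1:* (A3) is a property of the sample path and need not hold with probability one. Since $g_n(d)\le1+\lambda_{\max}(n)$, we have (1) ⇒ (2) ⇒ (A3). The main gain is that a combination of regressors is compared only with the regressors that occur in it.

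### B. Research motivation

When $G_n$ is nonsingular, the largest (uncentered) variance inflation factor is

$$V_n=\max_j\,G_n(j,j)\,G_n^{-1}(j,j).$$

It lies between $1$ and $\lambda_{\max}(n)/\lambda_{\min}(n)$. Unlike the condition number, it is unchanged by rescaling individual regressors, and it equals $1$ for orthogonal regressors. Conditions (1) and (2) can fail merely because one regressor is much weaker than another. We seek a condition that fails only through collinearity or lack of information.

Two observations lead to the algorithm. First, the Lai–Wei noise bound applies to every subfamily of regressors. The normal equations of weak regressors can therefore be given smaller tolerances than those of strong ones.

Second, the equation of a weak regressor at time $m$ also involves the coefficients of the strong regressors. These may not yet be known accurately enough. The equation becomes useful once later data have determined them, so it should be kept.

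### C. Sparse identification algorithm

Let $B=(b_1,\dots,b_p)$ be a basis of Euclidean unit vectors. The *energy* of $b_j$ at time $m$ is $g_{m,j}=\|b_j\|_m^2\ge1$. An ordering of the indices is *admissible at time $m$* if the energies are nondecreasing along it.

Apply the Gram–Schmidt procedure for $\langle\cdot,\cdot\rangle_m$ in such an ordering. It turns each $b_j$ into a vector $z_{m,j}$ with $\|z_{m,j}\|\le\|z_{m,j}\|_m=1$. The *pivot*

$$\pi_{m,j}=\langle b_j,z_{m,j}\rangle_m^2$$

is the squared $\|\cdot\|_m$-distance from $b_j$ to the span of its predecessors. At level $K$, we test a candidate $\beta$ by the inequalities

$$|z_{m,j}^\top(h_m-H_m\beta)|\le K\sqrt{\ell(g_{m,j})},\qquad j=1,\dots,p. \tag{6}$$

**Algorithm 1**

**Step 0 (Initialization).** Take the standard basis, and break ties in energy by index. List the subsets of $\{1,\dots,p\}$ in a fixed order in which every set comes after its proper subsets.

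**Step 1 (Feasible set).** Let $C_n(K)$ be the set of $\beta$ satisfying (6) for all $m=0,\dots,n$. Let $K_n$ be the least positive integer with $C_n(K_n)\ne\emptyset$.

**Step 2 (Sparse selection).** Let $S_n$ be the first set $S$ for which
$$(C_n(K_n)+\ker G_n)\cap\mathbb R^S\ne\emptyset.$$
Output a point $\hat\beta_n$ of least Euclidean norm in this intersection, and its zero set $\hat A_n$.

*Remark 2:* Neither the noise level nor the sparsity is an input. Step 1 is a linear program with $2p(n+1)$ inequalities. For the lexicographic order of indicator vectors, Step 2 takes $p$ linear programs and one quadratic program: set each coordinate to zero in turn whenever feasibility is preserved. The storage grows linearly in $n$.

*Remark 3:* Bounding residual correlations is the idea of the Dantzig selector [10]. Intersecting confidence sets over time goes back to confidence sequences [11]. Raising a level until the data stop contradicting it is familiar from tests that make finitely many errors; see [12]. The additional ingredient here is the ordering by energy, with a separate tolerance for each direction.

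## III. Sparse identification under non-exact collinearity

### A. Asymptotic convergence

The main result is the following.

**Theorem 1 (Parameter and set convergence).** Assume (A1) and (A2). For almost every $\omega$ at which (A3) holds, Algorithm 1 satisfies $\hat\beta_n\to\theta$, and there is a finite $N_0(\omega)$ such that
$$\hat A_n=A^*\qquad\text{for all }n\ge N_0(\omega).$$

**Corollary 1.** Under (A1) and (A2), these conclusions hold almost surely on the event (3). In particular, they hold almost surely on the event that $\lambda_{\min}(n)\to\infty$ and $V_n=O(1)$.

**Theorem 2 (Convergence without excitation).** Assume only (A1) and (A2). Almost surely, the estimate $\hat\beta_n$ of Algorithm 1 converges, $\hat A_n$ eventually equals the zero set of the limit, and
$$(\hat\beta_n-\theta)^\top G_n(\hat\beta_n-\theta)=O\big(\ell(1+\lambda_{\max}(n))\big).$$

Thus the Lai–Wei error bound is retained, with no term for penalty bias. The proofs use one classical result.

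**Lemma 1** ([3, Lemma 1])**.** Assume (A1). Let $x_k\in\mathbb R^r$ be $\mathcal F_k$-measurable, and put $X_n=I+\sum_{k\le n}x_kx_k^\top$. Then
$$\Big\|X_n^{-1/2}\sum_{k\le n}x_kw_{k+1}\Big\|^2=O\big(\ell(\lambda_{\max}(X_n))\big)\quad\text{a.s.}$$

The identity term is obtained from the form in [3] by placing the $r$ coordinate vectors, with zero noise, before the data.

**Lemma 2.** Assume (A1) and (A2), and let $B$ be deterministic. Almost surely there is an integer $K_0$ such that $\theta$ satisfies (6) at level $K_0$, for all $m\ge0$ and all admissible orderings.

*Proof:* Put $M_m=\sum_{k\le m}\varphi_kw_{k+1}$. For a nonempty index set $J$, let the columns of $U_J$ be a Euclidean orthonormal basis of $E_J=\operatorname{span}\{b_i:i\in J\}$.

A unit vector in $E_J$ has the form $\sum_{i\in J}c_ib_i$ with $\sum|c_i|\le c_B$, where $c_B$ depends only on $B$. Hence
$$\lambda_{\max}(U_J^\top H_mU_J)\le c_B^2\max_{i\in J}g_{m,i}.$$
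Apply Lemma 1 to $x_k=U_J^\top\varphi_k$ for each of the finitely many sets $J$. By the Cauchy–Schwarz inequality, almost surely there is $c<\infty$ with
$$|z^\top M_m|\le c\,\|z\|_m\sqrt{\ell\big(\max_{i\in J}g_{m,i}\big)}\qquad\text{for all }m,\ J\text{ and }z\in E_J.$$

Now let $J$ consist of $j$ and its predecessors at time $m$. Then $z_{m,j}\in E_J$, and the maximum equals $g_{m,j}$. Finally, $h_m-H_m\theta=M_m-\theta$ and $|z_{m,j}^\top\theta|\le\|\theta\|$. Any positive integer $K_0\ge c+\|\theta\|$ works. ∎

The next two lemmas are deterministic.

**Lemma 3.** Fix $B$, $m$ and an admissible ordering, and let $\beta$ satisfy (6). Let $d=\sum_ic_ib_i\ne0$, and let $j$ be the last index in the ordering with $c_j\ne0$. Then

$$|d^\top(h_m-H_m\beta)|\le K\sqrt{p\,\ell(g_{m,j})}\;\|d\|_m, \tag{7}$$

$$c_j^2\,\pi_{m,j}\le\|d\|_m^2\le\Big(\sum_i|c_i|\Big)^2g_{m,j}. \tag{8}$$

*Proof:* Write $d=\sum_i\alpha_iz_{m,i}$. Only $j$ and its predecessors occur, their energies are at most $g_{m,j}$, and $\sum\alpha_i^2=\|d\|_m^2$. So (6) and the Cauchy–Schwarz inequality give (7). The lower bound in (8) follows from $\alpha_j=c_j\langle b_j,z_{m,j}\rangle_m$. The upper bound is the triangle inequality. ∎

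Put $\mathcal N=\bigcap_n\ker G_n$. The kernels are decreasing subspaces, so $\ker G_n=\mathcal N$ for all large $n$.

**Lemma 4.** Run Steps 1 and 2 with any compact sets $C_n(K)$ that decrease in $n$ and satisfy $\bigcap_nC_n(K_0)\ne\emptyset$.

(i) $K_n$ is eventually a constant $K_*\le K_0$, and $C_*=\bigcap_nC_n(K_*)$ is nonempty.

(ii) Let $S_*$ be the first set for which $D_*=(C_*+\mathcal N)\cap\mathbb R^{S_*}$ is nonempty. Every point of $D_*$ has support exactly $S_*$, and so does $\hat\beta_n$ for all large $n$.

(iii) If $D_*$ has a unique point of least norm, then $\hat\beta_n$ converges to it.

*Proof:* The integers $K_n$ are nondecreasing and at most $K_0$. Decreasing nonempty compact sets have a nonempty intersection. This proves (i).

For large $n$, a set $S$ is feasible in Step 2 exactly when $C_n(K_*)\cap(\mathbb R^S+\mathcal N)\ne\emptyset$. These compact sets decrease to $C_*\cap(\mathbb R^S+\mathcal N)$, so they are eventually empty if and only if that limit is empty. There are finitely many $S$, and hence $S_n=S_*$ eventually. A feasible point with a smaller support would make an earlier set feasible. This proves (ii).

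Let $\beta_*$ be the point of least norm in $D_*$. Then $\|\hat\beta_n\|\le\|\beta_*\|$ eventually. Every limit point of $\hat\beta_n$ lies in $\mathbb R^{S_*}$ and in each of the closed sets $C_m(K_*)+\mathcal N$. By compactness, these sets intersect in $C_*+\mathcal N$. The limit point therefore lies in $D_*$ and equals $\beta_*$. ∎

*Proof of Theorem 1.* Fix a path on which Lemma 2 holds for the standard basis. The sets $C_n(K)$ are closed, convex and decreasing in $n$. The constraints for $m=0$ make them bounded. Since $\theta\in\bigcap_nC_n(K_0)$, Lemma 4 applies.

Suppose that $\beta$ and $\theta$ both satisfy (6) at time $m$ and level $K$, and that $d=\beta-\theta\ne0$. We have

$$\|d\|_m^2=d^\top(h_m-H_m\theta)-d^\top(h_m-H_m\beta). \tag{9}$$

For the standard basis, the energy in (7) is $g_m(d)$. Applying (7) to both terms gives

$$d^\top G_md\le\|d\|_m^2\le4pK^2\,\ell(g_m(d)). \tag{10}$$

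If $C_*$ contained a point $\beta\ne\theta$, then (10) would hold for every $m$ with $K=K_0$, contradicting (A3). Hence $C_*=\{\theta\}$. Also, (A3) forces $\mathcal N=\{0\}$. Thus $D_*=\{\theta\}$, and both conclusions follow from Lemma 4. ∎

*Proof of Corollary 1.* Fix $d\ne0$. Choose a subsequence along which $\lambda_{\min}(n)/\ell(V_n)\to\infty$ and the maximum defining $g_n(d)$ is attained at one fixed $j$. Put $r_n=1/G_n^{-1}(j,j)$, so that $r_n\ge\lambda_{\min}(n)\to\infty$.

The Cauchy–Schwarz inequality gives $d^\top G_nd\ge d(j)^2r_n$. Moreover, $g_n(d)=1+G_n(j,j)\le(1+r_n)V_n$. Along the subsequence,
$$\ell(g_n(d))\le\log(1+r_n)+\ell(V_n)=o(r_n).$$
This proves (A3). ∎

*Proof of Theorem 2.* Lemma 4 applies as above. The set $D_*$ is closed and convex, so its point of least norm is unique. This gives the first two claims. For the last, write $\hat\beta_n=\beta+v$ with $\beta\in C_n(K_0)$ and $v\in\ker G_n$, and use (10) at $m=n$. ∎

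*Remark 4:* The requirement $\lambda_{\min}(n)\to\infty$ cannot be dropped. Take any deterministic regressors with bounded $\lambda_{\min}(n)$, and i.i.d. Gaussian noise. By compactness, some unit vector $d$ has $\sum_k(d^\top\varphi_k)^2<\infty$. Kakutani's theorem [13] states that products of equivalent measures are equivalent when the squared Hellinger distances of the factors are summable. The data laws for $\theta=0$ and $\theta=d$ are therefore equivalent, and no estimator succeeds almost surely for both.

*Remark 5:* If (A3) holds almost surely, LS refitted on $S_n$ eventually coincides with LS on the true support. It inherits any limit distribution of the latter, including asymptotic normality whenever that holds.

### B. Collinearity in unknown directions

In closed loop, the weakly excited direction often depends on the unknown plant and is not a coordinate axis. We therefore let the algorithm search for a basis.

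Fix a continuous function $\rho:[1,\infty)\to(0,\infty)$ with $\rho(t)/\ell(t)\to\infty$ and $\rho(t)=O(t)$. One choice is $\rho=\ell^2$, but the ratio may diverge as slowly as desired.

**(A4)** There is a deterministic basis $B$ of unit vectors such that, almost surely, for some finite $K$ and some admissible orderings,

$$\pi_{m,j}\ge\rho(g_{m,j})/K,\qquad j=1,\dots,p, \tag{11}$$

for all $m\ge0$.

*Remark 6:* Pivots are positive, so it suffices to check (11) for large $m$. (A4) holds if the variance inflation factors of $B^\top\varphi_k$ are eventually bounded by some $V$. Indeed, $\pi_{m,j}\ge b_j^\top G_mb_j/V$ in that case. Since $H_m\succeq I$, the pivots are also bounded away from zero. Hence $\pi_{m,j}\ge cg_{m,j}$ for some $c>0$. Condition (1) also implies (A4), with $B=I$ and $\rho=\ell^2$, because then $\pi_{m,j}\ge1+\lambda_{\min}(m)$.

**Algorithm 2.** Let $\mathcal E_n(K)$ be the set of pairs $(\beta,B')$ such that:

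- $B'$ has unit columns and $|\det B'|\ge1/K$;
- for each $m=0,\dots,n$, both (6) and (11) hold for $B'$ in some admissible ordering.

Run Algorithm 1 with $C_n(K)$ replaced by the projection of $\mathcal E_n(K)$ onto $\beta$. Break ties in norm lexicographically.

**Theorem 3 (Unknown basis).** Assume (A1), (A2) and (A4). Almost surely on the event $\lambda_{\min}(n)\to\infty$, Algorithm 2 has parameter and set convergence.

*Proof:* For a fixed ordering, admissibility, (6) and (11) are non-strict inequalities between continuous functions of $(\beta,B')$. There are finitely many orderings, so $\mathcal E_n(K)$ is closed. The constraints for $m=0$ give $\|\beta\|\le K\sqrt p$, so it is compact.

By Lemma 2 and (A4), almost surely $(\theta,B)\in\bigcap_n\mathcal E_n(K_0)$ for some $K_0$. Thus Lemma 4 applies.

Let $\beta\in C_*$. The sets $\{B':(\beta,B')\in\mathcal E_n(K_*)\}$ are nonempty, compact and decreasing. Hence one basis $B'$ works for all $n$. Put $d=\beta-\theta$. We claim that

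$$\sup_m d^\top G_md<\infty. \tag{12}$$

Otherwise $\|d\|_m\to\infty$. Expand $d$ in the basis $B'$, with coefficients $c_i$, and let $j=j(m)$ be the index from Lemma 3. The upper bound in (8) gives $g_{m,j}\to\infty$. The lower bound and (11) give
$$\|d\|_m^2\ge K_*^{-1}\min_{i:c_i\ne0}c_i^2\;\rho(g_{m,j}).$$
Therefore $\ell(g_{m,j})=o(\|d\|_m^2)$, and (7) yields
$$d^\top(h_m-H_m\beta)=o(\|d\|_m^2).$$
The same argument in the basis $B$ yields $d^\top(h_m-H_m\theta)=o(\|d\|_m^2)$. These two estimates contradict (9), which proves (12).

If $\lambda_{\min}(n)\to\infty$, then (12) gives $C_*=\{\theta\}$, and $\mathcal N=\{0\}$. Lemma 4 completes the proof. ∎

The search over bases is nonconvex, and we make no efficiency claim for Algorithm 2.

### C. Limits of other estimators

A minimizer of the residual sum of squares plus a penalty depends on the outputs only through $h_n$, provided the penalty does. This covers the estimators of [1] and [2], for any tuning computed from the regressors and $h_n$. Thresholded LS [5] has the same form.

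**Theorem 4 (Failure of penalized LS).** Consider the systems (4) with $p=2$, i.i.d. $N(0,1)$ noise and adapted regressors $\varphi_k=(a_k,1)^\top$, $0\le a_k\le1$, such that almost surely $\lambda_{\min}(n)\to\infty$ and $V_n\le4$ eventually. Let $T_n$ be a Borel function of $(\varphi_1,\dots,\varphi_n,h_n)$. Then parameter convergence of $T_n$ fails with positive probability for some system in this class. The same is true of set convergence.

By Corollary 1, Algorithm 1 succeeds on the whole class. The next result explains why two algorithms are needed.

**Theorem 5 (The guarantees cannot be merged).** Let $p=2$, with i.i.d. $N(0,1)$ noise. No sequence of Borel functions of the data has almost sure set convergence on both of the following classes:

(a) systems satisfying (2) almost surely;

(b) systems for which there is a deterministic basis $B$ such that, almost surely, $\lambda_{\min}(n)\to\infty$ and the variance inflation factors of $B^\top\varphi_k$ are eventually bounded.

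Algorithm 1 handles (a), and Algorithm 2 handles (b). Both classes satisfy (A4) with $\rho=\ell$. Thus the conclusion of Theorem 3, which holds whenever $\rho/\ell\to\infty$, is unattainable at $\rho=\ell$ by any estimator. Both theorems are proved in the Appendix.

## IV. Exact collinearity and sparsest representatives

### A. Sparse identifiability

Now allow $\mathcal N\ne\{0\}$, possibly depending on the sample path. All points of $[\theta]=\theta+\mathcal N$ give the same predictions along that path.

List the subsets in Step 0 by increasing cardinality, and let $S^\circ$ be the first one with $[\theta]\cap\mathbb R^{S^\circ}\ne\emptyset$. Then

$$\mathcal N\cap\mathbb R^{S^\circ}=\{0\}. \tag{13}$$

Otherwise, moving along a nonzero vector of this intersection would cancel a coordinate and make a smaller set feasible. Hence $[\theta]\cap\mathbb R^{S^\circ}$ is a single point $\theta^\circ$, and it has the fewest nonzero entries in $[\theta]$.

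The counterpart of (A3) is the following.

**(A5)** For every $d\notin\mathcal N$, some vector of $d+\mathcal N$ satisfies (5).

Let $\lambda^+_{\min}(n)$ be the smallest positive eigenvalue of $G_n$; we exclude the trivial case in which all regressors vanish. A sufficient condition for (A5) is $\limsup_n\lambda^+_{\min}(n)/\ell(1+\lambda_{\max}(n))=\infty$.

### B. Convergence of the algorithms

**Theorem 6 (Exact collinearity).** Assume (A1) and (A2), and order the subsets by cardinality.

(i) On almost every path satisfying (A5), Algorithm 1 has $\hat\beta_n\to\theta^\circ$ and $\operatorname{supp}\hat\beta_n=S^\circ$ for all large $n$. Moreover,
$$\|\hat\beta_n-\theta^\circ\|^2=O\left(\frac{\ell(1+\lambda_{\max}(n))}{\lambda^+_{\min}(n)}\right).$$

(ii) Under (A4), Algorithm 2 has the same limit and the same eventual support, almost surely on the event $\lambda^+_{\min}(n)\to\infty$.

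*Proof:* We first show that $C_*\subseteq[\theta]$. In case (ii) this follows from (12).

In case (i), suppose that $\beta\in C_*$ and $d=\beta-\theta\notin\mathcal N$. Choose $v\in\mathcal N$ so that $d+v$ satisfies (5). Since $H_mv=v$ and $\|z_{m,j}\|\le1$, the point $\beta+v$ satisfies (6) at level $K_0+\|v\|$ for all $m$. Then (10), applied to $d+v$, contradicts (5).

Hence $C_*+\mathcal N=[\theta]$ and $D_*=\{\theta^\circ\}$. Lemma 4 gives the limit and the support.

For large $n$, the error $u_n=\hat\beta_n-\theta^\circ$ lies in $\mathbb R^{S^\circ}$. By (13), $\|u_n\|\le c\operatorname{dist}(u_n,\mathcal N)$ for a constant $c$. Therefore
$$\lambda^+_{\min}(n)\|u_n\|^2\le c^2u_n^\top G_nu_n=c^2(\hat\beta_n-\theta)^\top G_n(\hat\beta_n-\theta),$$
and Theorem 2 gives the rate. ∎

*Remark 7:* Theorem 5 of [1] assumes a deterministic null space and $\lambda^+_{\min}(n)\asymp\lambda_{\max}(n)\asymp n$. It gives distance $O(n^{-1/8}\sqrt{\log n})$ to a set of weighted $L_1$ minimizers, and an inclusion of zero sets. Under those assumptions, Theorem 6 gives error $O(\sqrt{\log n/n})$ to a single sparsest point, and its exact support. The targets differ. Ours may require a search over all subsets, and it does not retain correlated regressors together as [1] does.

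## V. Illustrative examples

**Example 1 (A fading input).** Let $\varphi_k=(u_k,\psi_k^\top)^\top$, where all eigenvalues of $\sum_{k\le n}\psi_k\psi_k^\top$ are of order $n$. Let $u_k$ be any adapted input whose energy $U_n=\sum_{k\le n}u_k^2$ tends to infinity and is $o(n)$.

If $d$ has a nonzero $\psi$-component, then $d^\top G_nd\asymp n$ and $g_n(d)=O(n)$. Otherwise $d^\top G_nd=d(1)^2U_n$ and $g_n(d)=1+U_n$. So (A3) holds however slowly $U_n$ grows. Since $\lambda_{\min}(n)\le U_n$, the conditions compare as follows.

| Condition | Input energy required |
|---|---|
| (1), used in [1], [2] | $U_n/(n^2\log n)^{1/3}\to\infty$ |
| (2), used in [3], [5] | $U_n/\log n\to\infty$ |
| (A3) | $U_n\to\infty$ |

**Example 2 (An unknown regulator).** Let $y_{k+1}=\theta(1)y_k+\theta(2)u_k+w_{k+1}$ with $\theta(2)\ne0$. Let the noise be i.i.d., with variance $\sigma^2>0$, and satisfy (A1). The cumulative regulation error is $R_n=\sum_{k\le n}(\theta^\top\varphi_k)^2$. Take any adapted controller for which, almost surely,
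$$R_n\to\infty,\qquad R_n=O(n/\log^2n).$$

Choose $b_1=\theta/\|\theta\|$ and $b_2=e_1$. Then $g_{n,1}=1+R_n/\|\theta\|^2$ and $g_{n,2}\sim\sigma^2n$. For large $n$, $b_1$ comes first, so $\pi_{n,1}=g_{n,1}$. Also,
$$\pi_{n,1}\pi_{n,2}=(\det B)^2\det H_n\ge(\det B)^2g_{n,2}.$$
Hence $\pi_{n,2}\ge c\log^2n$, and (A4) holds with $\rho=\ell^2$. Every $d\ne0$ has $d^\top G_nd\to\infty$, so $\lambda_{\min}(n)\to\infty$ by monotonicity and compactness.

Algorithm 2 therefore identifies both coefficients and eventually decides correctly whether $\theta(1)=0$, without knowing the controller. Condition (2) fails whenever $R_n=O(\log n)$.

## VI. Conclusion

Finite-step sparse identification under feedback remains possible when the largest eigenvalue in the Lai–Wei condition is replaced by the variance inflation factor. With bounded collinearity, in the given coordinates or in unknown deterministic ones, divergence of the information is enough. Reaching this range requires more of the data than the current normal equations. We have not obtained a general vanishing error rate under (A3) alone, an implementation with bounded memory, or an efficient version of Algorithm 2.

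## Appendix

### Proof of Theorem 4

*Construction.* Let $\epsilon_2,\epsilon_3,\dots$ be i.i.d. $N(0,1)$, with their natural filtration, and put $W_t=\sum_{k\le t}\epsilon_{k+1}$. Set $n_0=0$. At stage $i\ge1$, form the following sums over $k\le n_{i-1}$:
$$A_1=\sum a_k,\qquad A_2=\sum a_k^2,\qquad U=\sum a_k\epsilon_{k+1}.$$
Let $\tau$ be the first integer $t\ge\max\{2n_{i-1},\,i^2(1+A_1)^2\}$ with
$$i(1+A_2+|U|)\sqrt t\le W_t\le t/(2i).$$
It is almost surely finite, by the law of the iterated logarithm and the strong law. Put $n_i=2\tau$ and
$$a_k=0\quad(n_{i-1}<k\le\tau),\qquad a_k=2W_\tau/\tau\quad(\tau<k\le n_i).$$
The sequence $a_k$ is adapted and lies in $[0,1]$. Write $L=2W_\tau/\sqrt\tau$ and $\alpha=A_1/\sqrt\tau$, so that

$$L\ge2i(1+A_2+|U|),\qquad 0\le\alpha\le1/i. \tag{14}$$

Because $\tau\ge2n_{i-1}$, at least a quarter of $a_1,\dots,a_n$ vanish, for every $n$. The Cauchy–Schwarz inequality gives $(\sum a_k)^2\le\frac34n\sum a_k^2$. Hence $V_n\le4$ once $G_n$ is nonsingular, and
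$$G_n\succeq(1-\sqrt3/2)\operatorname{diag}\Big(\sum_{k\le n}a_k^2,\ n\Big).$$
Stage $i$ contributes $L^2\ge4i^2$ to $\sum a_k^2$, so $\lambda_{\min}(n)\to\infty$.

For $\zeta\in\{-1,1\}$ and $s\in\mathbb R$, take
$$\theta=((1+\zeta)/2,\ s)^\top,\qquad w_k=\zeta\epsilon_k.$$
All these systems belong to the stated class and share the same regressors.

*The statistic at time $n=n_i$.* Let $s\sim N(0,1)$ be independent of the noise. Let $\mathcal G$ be generated by $\tau$ and $\epsilon_2,\dots,\epsilon_{\tau+1}$. It determines $n$ and $\varphi_1,\dots,\varphi_n$. Given $\mathcal G$, the variables $s$ and $Z=\zeta(W_{2\tau}-W_\tau)/\sqrt\tau$ are independent standard normal.

The mean and centered sum of squares of the $a_k$ are
$$\bar a=\frac{\alpha+L}{2\sqrt\tau},\qquad D=A_2+L^2-\frac{(\alpha+L)^2}{2}.$$
With $\nu=(L-\alpha)/2$, direct summation gives
$$\sum_{k\le n}(a_k-\bar a)w_{k+1}=\zeta\Big(U-\frac{(\alpha+L)L}{4}\Big)+\nu Z.$$
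Consequently,
$$X:=\frac1\nu\Big(\sum_{k\le n}(a_k-\bar a)y_{k+1}-\frac D2\Big)=Z+\frac{\zeta\mu}{\nu},\qquad \mu=\frac{A_2}2+U-\frac{3\alpha L}4-\frac{\alpha^2}4,$$
$$Y:=\frac1n\sum_{k\le n}y_{k+1}=s+\frac{Z}{2\sqrt\tau}+\theta(1)\bar a+\frac{\zeta W_\tau}{2\tau}.$$

By (14), $\nu\ge L/4$ and $|\mu|/\nu\le6/i$. Each of $\bar a$, $W_\tau/\tau$ and $\tau^{-1/2}$ is at most $1/i$. Given $\mathcal G$, the pair $(X,Y)$ is therefore Gaussian with mean $O(1/i)$ and covariance $I+O(1/i)$, with absolute constants. Its conditional law tends uniformly to $N(0,I)$ in total variation, for either value of $\zeta$.

*Conclusion.* We have $h_n=(\nu X+D/2+n\bar aY,\ nY)^\top$, and the coefficients in this formula are $\mathcal G$-measurable and do not involve $\zeta$. Thus any Borel tests $\chi_n(\varphi_1,\dots,\varphi_n,h_n)\in\{0,1\}$ satisfy

$$P_{\zeta=1}(\chi_{n_i}=1)-P_{\zeta=-1}(\chi_{n_i}=1)\to0. \tag{15}$$

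Suppose $T_n$ had almost sure parameter convergence for every $(\zeta,s)$. Then $\chi_n=\mathbf 1\{T_n(1)>1/2\}$ would eventually equal $\theta(1)$. By Fubini's theorem and bounded convergence, the difference in (15) would tend to $1$, a contradiction. For set convergence, use $\chi_n=\mathbf 1\{T_n(1)\ne0\}$. ∎

### Proof of Theorem 5

*A feedback block.* We use a stochastic approximation design of the kind studied in [14] and in the counterexample of [3]. A block with gain $\gamma\ge1$ starts from $x_1=0$. At its step $t$, it applies the regressor $\gamma(-x_t,1)^\top$, observes an output $\eta_t$, and sets $x_{t+1}=x_t+\eta_t/(t+1)$.

Denote the noise in the block by $\epsilon_t$. If $\theta=(1,s)^\top/\gamma$, then
$$\eta_t=s-x_t+\epsilon_t,\qquad \Delta_t:=x_t-s=\frac1t\Big(\sum_{r<t}\epsilon_r-s\Big).$$
Let $Q_s$ be the law of $(\eta_t)$, which does not depend on $\gamma$. Let $Q^0$ be the i.i.d. $N(0,1)$ law obtained when $\theta=0$.

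If $s\sim N(0,1)$, its conditional law given $\eta_1,\dots,\eta_{t-1}$ is $N(x_t,1/t)$. The mixture of the laws $Q_s$ is therefore $\bar Q=\bigotimes_tN(0,1+1/t)$. The squared Hellinger distance between $N(0,1+1/t)$ and $N(0,1)$ is $O(t^{-2})$, so $\bar Q$ and $Q^0$ are equivalent by Kakutani's theorem.

Under each $Q_s$, almost surely,

$$\sum_{r\le t}\Delta_r=O(\sqrt{t\log\log t}),\qquad\sum_{r\le t}\Delta_r^2\sim\log t. \tag{16}$$

The first relation follows from the law of the iterated logarithm. For the second (cf. [14]), let $\bar\epsilon_r$ be the sample mean, so that $\Delta_r=\bar\epsilon_{r-1}+O(1/r)$. Since $\operatorname{Cov}(\bar\epsilon_r^2,\bar\epsilon_u^2)=2/\max(r,u)^2$, the sum $\sum_{r\le t}\bar\epsilon_r^2$ has mean $\log t+O(1)$ and variance $O(\log t)$. Chebyshev's inequality and the Borel–Cantelli lemma give the claim along $t=\lceil e^{k^2}\rceil$. Monotonicity extends it to all $t$.

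In the basis $(1,s)^\top,e_2$, the regressor is $\gamma(-\Delta_t,1)^\top$. By (16), its two components have correlation tending to zero, and energies of orders $\log t$ and $t$. This has two consequences.

First, a system with $\theta=(1,s)^\top/\gamma$ that runs the block forever, after any finite initial segment, belongs to class (b).

Second, put $\Gamma_t=I+\sum_{r\le t}(-x_r,1)^\top(-x_r,1)$. Then
$$\xi:=\inf_{t\ge0}\frac{\lambda_{\min}(\Gamma_t)}{\ell(\operatorname{tr}\Gamma_t)}>0$$
almost surely under every $Q_s$. The same holds under $\bar Q$, and hence under $Q^0$.

*A system in class (a).* Take $\theta=0$. Choose positive integers $\gamma_i$ with
$$Q^0\{\gamma_i^2\xi<i\,\ell(\gamma_i^2)\}\le2^{-i}.$$
Stage $i$ first applies $e_1$ and $e_2$ alternately, $\gamma_i^2$ times each. It then runs a fresh block with gain $\gamma_i$ for a deterministic number $t_i$ of steps, chosen below.

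After $t\ge0$ steps of this block, the stage has contributed $F=\gamma_i^2\Gamma_t$ to the information matrix. Use $\ell(ab)\le\ell(a)\ell(b)$ and the Borel–Cantelli lemma. Almost surely, for all large $i$ and all such $t$,
$$\lambda_{\min}(F)\ge i\,\ell(\operatorname{tr}F).$$

Fix $R>0$ and split $G_n$ into its stage contributions $F$. The quantity $\lambda_{\min}(F)-R\,\ell(\operatorname{tr}F)$ can be negative only for finitely many initial stages, or for a current stage still in its alternating part. In the latter case it is at least $\inf_{t\ge1}(\lfloor t/2\rfloor-R\,\ell(t))>-\infty$.

The smallest eigenvalue is superadditive, and $\ell$ is subadditive on $[1,\infty)$. Hence
$$\lambda_{\min}(n)\ge R\,\ell(\operatorname{tr}G_n)-O(1).$$
As $R$ is arbitrary, (2) holds almost surely, whatever the lengths $t_i$ are.

*Choice of the lengths.* Suppose an estimator has almost sure set convergence on class (b). Given $t_1,\dots,t_{i-1}$, consider the feedback rule that continues the block of stage $i$ forever. Let $E$ be the event that the estimator declares $\theta(1)\ne0$ at all large times. It has probability one under each $\theta=(1,s)^\top/\gamma_i$.

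The finitely many outputs before the block have an everywhere positive joint density under every parameter. They are also independent of the block outputs. Let $P^0$ be their law under $\theta=0$. Then $E$ has probability one under $P^0\otimes Q_s$ for every $s$. It follows that $E$ has probability one under $P^0\otimes\bar Q$, and so under $P^0\otimes Q^0$.

We can therefore choose $t_i$ so that, under $\theta=0$, the estimator declares $\theta(1)\ne0$ at the end of stage $i$ with probability at least $1/2$. The resulting system belongs to class (a). On it, the estimator errs infinitely often with probability at least $1/2$. ∎
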